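# Approaching the Limit of Information Freshness in Large Rayleigh Downlinks via Coded NOMA with Stale ACKs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how small the Age of Information (AoI) can be when a base station (BS) sends private status updates of rate $R$ to $N$ clients and may use any code. We assume i.i.d. Rayleigh block fading, long slots, and mean SNRs $\gamma_i$ bounded below by a constant. For a single-antenna BS, we determine the achievable average ages $(A_1,\dots,A_N)$ up to a factor $1+\varepsilon$ and an additive constant that depends on neither $N$ nor the client locations. To this accuracy, client $i$ behaves as if it had a non-fading link of SNR $\gamma_i\ln A_i$. The outer bound holds even if the BS knows all future fading, provided that the feedback has vanishing rate. The matching scheme needs only one acknowledgment (ACK) bit per client after each slot, although this bit says nothing about future channels. With equal weights and SNRs in a fixed range, the minimum AoI is $(1+o(1))RN/(2\log_2\ln N)$. In the same regime, every policy that adaptively switches between non-orthogonal and orthogonal multiple access (NOMA/OMA) has AoI $\Omega(N)$, and so loses an unbounded factor. The characterization extends to any fixed number $M$ of BS antennas, with an additive term polynomial in the SNR. The same ACK bits then reduce the minimum AoI in this regime by the full factor $M$.

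## I. Introduction

The *Age of Information* (AoI) of a receiver is the time since its newest received update was generated [2]. When many clients share a downlink, each waits long between updates, and the way the channel is shared largely determines the age. Most work on this problem serves one client per slot, that is, it uses orthogonal multiple access (OMA) [3].

Non-orthogonal multiple access (NOMA) superposes several updates in one slot, at the price of more outages [4]. Wang, Chen, Zhao, Li, Popovski and Vucetic [1] let the base station (BS) switch between NOMA and OMA according to the current ages. Their BS knows only the statistics of the Rayleigh fading and receives acknowledgments (ACKs) after each slot. Their simulations show a gain over OMA that grows with the number of clients.

This leaves a more basic question open: how fresh can the clients of this network be kept by any scheme, and how close does adaptive NOMA/OMA come?

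A BS with instantaneous channel state information (CSI) has a clear advantage. A client of average age $A$ needs service about once in $2A$ slots, so the BS can wait for a fade of power about $\ln A$. The BS of [1] cannot see such fades, and its ACKs do not predict them.

We show that this advantage disappears to first order when ages are large. The BS transmits at a rate that only a very good fade supports. A few random clients decode each packet, including the parts meant for others, and send an ACK. The BS then repairs many clients at once with each XOR of overheard parts. The repair takes a negligible share of the channel, and the delay is negligible compared with the age.

### A. Contributions

All results assume i.i.d. Rayleigh block fading, slot length tending to infinity, and a fixed lower bound on the mean SNRs.

- For one BS antenna, we characterize the achievable age vectors of every network up to a factor $1+\varepsilon$ and an additive constant (Theorems 1 and 2). The outer bound covers all codes with noncausal CSI, long-term power control and vanishing-rate feedback. The scheme uses one ACK bit per client per slot.
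- For a fixed number $M$ of antennas, the same bits achieve the full multiplexing gain $M$, once the ages exceed a polynomial in the SNR (Theorem 3).
- With equal weights and SNRs in a fixed range, the minimum AoI is asymptotic to $RN/(2M\log_2\ln N)$. Adaptive NOMA/OMA has AoI $\Omega(N)$, as does every code with neither feedback nor transmitter CSI (Theorem 4 and Corollary 2). Corollary 3 gives the exact asymptotic loss of NOMA/OMA when the SNR grows subpolynomially with $N$.

### B. Related Work

Studies of AoI under NOMA optimize scheduling and power for a given transmission format [1], [4]–[6]. Coding across clients has been studied on erasure channels [7]–[9]. The closest work is that of Chen and Saeedi Bidokhti [7], who showed that XORs of overheard packets can lower the AoI of two clients and expected larger gains with many clients. Age-optimal linear precoding has been studied for noiseless multi-antenna channels [10], [11]. To our knowledge, no matching bounds over all codes were known for the noisy fading downlink without instantaneous CSI.

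The $\log\log N$ throughput gain from current CSI is classical [12], and our use of several antennas follows the random beams of Sharif and Hassibi [13]. When outdated one-bit feedback is used for scheduling, the gain relies on temporal correlation of the fading [14]. Fully stale feedback is known to increase throughput through overhearing [15]–[17], including in schemes that overload the channel and then multicast [18]. In particular, thresholding the fades and applying the erasure results of [16], [17] gives a $\log\log N$ throughput gain for one antenna. Those schemes track exponentially many client subsets over long blocks and give no age guarantee.

We borrow several tools. Our repair step is a clique-cover delivery as in decentralized coded caching [19], where grouping and combinatorial designs have been used to limit the number of pieces [20], [21]. The bound on age in terms of delivery rate is from [3]. Our converse uses Borell's inequality [23] in the manner of Liu, van Handel and Verdú [24].

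### C. Organization

Section II gives the model. Section III treats one antenna and Section IV several antennas. Section V compares the optimum with adaptive NOMA/OMA, and Section VI concludes. The main proofs are in the appendices.

## II. System Model

We write $\log$ for the base-two logarithm, and $\log^+$, $\ln^+$ for positive parts. A BS with $M$ antennas serves $N$ single-antenna clients. The case $M=1$ is the channel of [1]. A slot has $n$ channel uses, and in slot $t\ge1$ client $i$ receives

$$Y_i(t)=\sqrt{\gamma_i}\,g_i(t)X(t)+Z_i(t).\tag{1}$$

Here $X(t)\in\mathbb C^{M\times n}$ and $g_i(t)\in\mathbb C^{1\times M}$. All entries of the fading vectors $g_i(t)$ and noises $Z_i(t)$ are independent $\mathcal{CN}(0,1)$. Client $i$ knows its own fading. The mean SNRs $\gamma_i$ include path loss and are known to everyone. We fix $\gamma_0\in(0,1]$ and **assume throughout that $\gamma_i\ge\gamma_0$ for all $i$**.

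At the start of slot $u$, the BS obtains an update $W_i(u)$ for each client $i$. Updates are independent uniform strings of $\lceil nR\rceil$ bits. At the end of slot $t$, client $i$ may output one pair $(u,\hat w)$ with $u\le t$. This is a *delivery* if $\hat w=W_i(u)$ and $u$ exceeds all previously delivered time stamps. Let $u_i(t)$ be the newest time stamp delivered before slot $t$, or $0$ if there is none. The age and the average age are

$$\Delta_i(t)=t-u_i(t),\qquad \bar\Delta_i=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\Delta_i(t).\tag{2}$$

We compare four classes of schemes. Shared randomness is allowed in each.

- **ACK schemes.** Each client returns one error-free bit after each slot. The signal $X(t)$ is any function of the available updates and past bits, with $\|X(t)\|^2\le n$.
- **Genie-aided schemes.** In addition, all terminals know the entire past and future fading. Each client may return $B=o(n)$ bits per slot. The power constraint is only $\limsup_T T^{-1}\sum_{t\le T}\mathbb E\|X(t)\|^2\le n$.
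- **Open-loop schemes.** These are ACK schemes that ignore the feedback.
- **Adaptive NOMA/OMA policies** [1], for $M=1$. Based on the past, the BS selects clients, a decoding order and powers, and superposes one whole update for each selected client. A client succeeds if its current SNR supports successive interference cancellation (SIC) up to its own update.

A vector $\mathbf A\in[1,\infty)^N$ is *achievable* in a class if some sequence of its schemes, with $n\to\infty$, has $\limsup_n\bar\Delta_i\le A_i$ for every $i$.

**Problem 1.** Find the achievable vectors of each class. For weights $w_i>0$ with $\sum_iw_i=1$, find

$$\Delta^*=\inf\Big\{\sum_iw_iA_i:\ \mathbf A\text{ is achievable}\Big\}.\tag{3}$$

We denote the four optimal values by $\Delta^*_{\rm ACK}$, $\Delta^*_{\rm genie}$, $\Delta^*_{\rm open}$ and $\Delta^*_{\rm N/OMA}$.

## III. Outer Bound and Near-Optimal Scheme for Single-Antenna System

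In this section, we bound the ages of all genie-aided schemes and then construct an ACK scheme that nearly meets the bound.

### A. Age Region and Outer Bound

Define

$$\mathcal R_M=\Big\{\mathbf A\in[1,\infty)^N:\ \sum_{i:\ \gamma_i\ln A_i\le x}\frac{R}{2A_i}\le M\log(1+x)\ \text{ for all }x\ge0\Big\}.\tag{4}$$

A client updated every $2A_i$ slots consumes rate $R/(2A_i)$. For $M=1$, the constraints in (4) are therefore the sum-rate constraints of a non-fading broadcast channel with SNRs $\gamma_i\ln A_i$. Increasing any coordinate of a vector in $\mathcal R_M$ keeps it in $\mathcal R_M$.

The outer bound rests on the following lemma, which holds for every $M$.

**Lemma 1.** If $\mathbf A$ is achievable by genie-aided schemes, then every nonempty set $S$ of clients satisfies

$$\sum_{i\in S}\frac R{2A_i}\le M\,\mathbb E\log(1+G_S)+2M,\qquad G_S=\max_{i\in S}\gamma_i\|g_i\|^2.\tag{5}$$

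*Proof.* See Appendix A. ∎

**Theorem 1.** Let $M=1$. For every $\varepsilon>0$ there is $K=K(\varepsilon,R,\gamma_0)$ such that the following holds for all $N$ and all $\gamma_i\ge\gamma_0$. If $\mathbf A$ is achievable by genie-aided schemes, then $((1+\varepsilon)A_i+K)_i\in\mathcal R_1$.

*Proof.* See Appendix B. ∎

### B. Power Allocation

Our scheme superposes layers that are decodable at different SNRs. The next lemma is standard superposition coding [22]. With equal rates, its power formula is the one used in [1].

**Lemma 2.** Consider finitely many layers with rates $r_j$ and thresholds $\theta_j>0$, and let $C(y)=\sum_{j:\theta_j\le y}r_j$. Suppose that

$$\int_0^\infty\frac{2^{C(y)}-1}{y^2}\,dy<1.\tag{6}$$

Then there is a superposition of random Gaussian codebooks, with total power below $1$ and $nr_j+O(1)$ bits in layer $j$, that has the following property. A receiver whose SNR at unit transmit power is at least $\theta_j$ decodes layer $j$ with error probability tending to zero as $n\to\infty$, uniformly in that SNR.

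*Proof.* See Appendix C. ∎

### C. Repair from Overheard Pieces

A *batch* is a set of $sq$ clients, where $q$ is a prime power and $1\le s\le q$. Cut the update of each client into $m$ equal pieces. Packet $t\in\{1,\dots,m\}$ contains piece $t$ of every client in the batch.

**Lemma 3.** Suppose that each client decodes and acknowledges each packet independently with probability $p$. Except with probability at most

$$sqm\,e^{-qp^{s-1}}+sq^2e^{-m/(3q)},\tag{7}$$

the BS can form a common repair message from which every client of the batch recovers its whole update. The message consists of at most $2qm$ pieces and a header whose length does not depend on $n$.

*Proof.* See Appendix D. ∎

The batch holds $sqm$ pieces in total. Apart from its header, the repair message is thus at most a fraction $2/s$ of the data, even when each client misses almost every packet.

### D. Near-Optimal Scheme

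Fix a large integer $k$ and put $\eta=1/k$. Let $\mathbf A\in\mathcal R_1$, and raise every $A_i$ to at least a large constant $A_0$.

*Classes.* Round $\gamma_i$ down to the grid $\{\gamma_02^j\}_{j\ge0}$ and $A_i$ up to the grid $\{A_0(1+\eta)^j\}_{j\ge0}$. A *class* $c$ consists of the $N_c\ge1$ clients with the same rounded pair $(\gamma_c,A_c)$. Define

$$\lambda_c=(\ln A_c)^{1-\eta},\qquad\theta_c=\gamma_c\lambda_c,\qquad p_c=e^{-\lambda_c},\tag{8}$$

$$s_c=1+\Big\lfloor\frac{\ln A_c}{4\ln(1/p_c)}\Big\rfloor,\qquad D_c=\Big\lceil\frac{2A_c}{k^2(1-\eta)^3}\Big\rceil.\tag{9}$$

Let $q_c$ be the power of two in $[\sqrt{A_c},2\sqrt{A_c})$. Add the fewest dummy clients that make the class size $N_c'$ a multiple of $ks_cq_c$. Split the class into $k$ equal *groups*, each made of batches of $s_cq_c$ clients.

*Time.* A *round* consists of $k$ *fresh slots* followed by one *repair slot*. A *frame* of class $c$ consists of $D_c$ rounds. All classes run Algorithm 1 in parallel. Their layers are superposed according to Lemma 2, with new random codebooks in every slot.

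**Algorithm 1: Coded NOMA for class $c$, started in every frame $f$**

1. At the start of the frame, take a new update for each client of group $f\bmod k$ and cut it into $kD_c$ pieces.
2. In the $j$th fresh slot, send the $j$th pieces of all these updates as one layer with threshold $\theta_c$.
3. Each client of the group with $|g_i(t)|^2\ge\lambda_c$ decodes this layer, stores it and sends an ACK. The BS simulates the ACKs of dummy clients with probability $p_c$.
4. At the end of the frame, form the repair message of Lemma 3 for each batch, or a failure flag. Pad these messages to fixed length and concatenate them. Use a Reed–Solomon code to obtain $D_c$ packets, any $\lceil D_c/4\rceil$ of which suffice.
5. Send one packet in each repair slot of frame $f+1$, as a layer with threshold $\gamma_c$. The clients output their updates at the end of that frame.

**Theorem 2.** Let $M=1$. For every $\varepsilon>0$ there is $K=K(\varepsilon,R,\gamma_0)$ such that the following holds for all $N$ and all $\gamma_i\ge\gamma_0$. If $\mathbf A\in\mathcal R_1$, then $((1+\varepsilon)A_i+K)_i$ is achievable by ACK schemes.

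*Proof.* See Appendix E. ∎

**Corollary 1.** Let $M=1$. For every $\varepsilon>0$ there is $K=K(\varepsilon,R,\gamma_0)$ such that, whenever genie-aided schemes achieve $\mathbf A$, ACK schemes achieve $((1+\varepsilon)A_i+K)_i$. In particular, for all $N$, all weights and all $\gamma_i\ge\gamma_0$,

$$\Delta^*_{\rm genie}\le\Delta^*_{\rm ACK}\le(1+\varepsilon)\Delta^*_{\rm genie}+K.$$

*Proof.* Apply Theorem 1 and then Theorem 2, each with $\sqrt{1+\varepsilon}-1$ in place of $\varepsilon$. ∎

## IV. Extension to Multiple Antennas $M>1$

We make three changes to the scheme. For $M=1$ they have no effect.

First, pad each class to a multiple of $kMs_cq_c$, and divide the batches of each group equally among the antennas.

Second, in a fresh slot each antenna sends its own superposition of layers, with independent codebooks and powers scaled by $1/M$. Repair slots use one antenna at full power.

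Third, a client assigned to antenna $l$ treats the other antennas as noise. It decodes and acknowledges when

$$\frac{\gamma_c|g_{i,l}(t)|^2}{M+\gamma_c\sum_{l'\ne l}|g_{i,l'}(t)|^2}\ge\theta_c.\tag{10}$$

Since $\gamma_i\ge\gamma_c$, its true signal-to-interference-plus-noise ratio is then at least $\theta_c$. The interference is Gaussian, so Lemma 2 applies. The squared gains are independent unit exponentials, so (10) has probability

$$p_c=e^{-M\lambda_c}(1+\theta_c)^{-(M-1)}.\tag{11}$$

We use this value of $p_c$ in (9).

**Theorem 3.** For every $M\ge1$ and $\varepsilon>0$ there are constants $K$ and $\kappa$, depending only on $(M,\varepsilon,R,\gamma_0)$, such that the following hold for all $N$ and all $\gamma_i\ge\gamma_0$.

(a) If $\mathbf A$ is achievable by genie-aided schemes, then $((1+\varepsilon)A_i+K)_i\in\mathcal R_M$.

(b) If $\mathbf A\in\mathcal R_M$, then $\big((1+\varepsilon)A_i+K(1+\gamma_i)^{\kappa(M-1)}\big)_i$ is achievable by ACK schemes.

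*Proof.* See Appendices B and E. ∎

## V. Comparisons and Discussions

### A. Schemes without Feedback or without Coding across Slots

Neither open-loop coding nor adaptive NOMA/OMA obtains the factors $\ln A_i$ and $M$ in (4).

**Theorem 4.** Suppose that $\mathbf A$ is achievable by adaptive NOMA/OMA policies, or by open-loop schemes with any $M$. Then

$$\sum_{i:\ \gamma_i\le x}\frac R{2A_i}\le\log(1+x)\qquad\text{for all }x>0.\tag{12}$$

*Proof.* See Appendix F. ∎

### B. Large Networks

Let $N\to\infty$ with $M$, $R$, $\gamma_0$, $\alpha>0$ and $\beta\ge1$ fixed. Assume that, for some $\gamma=\gamma(N)$,

$$\gamma_0\le\gamma\le N^{o(1)},\qquad\gamma\le\gamma_i\le\beta\gamma,\qquad\Lambda:=\Big(\sum_i\sqrt{w_i}\Big)^2\ge N^\alpha.\tag{13}$$

Equal weights give $\Lambda=N$.

**Corollary 2.** Under (13),

$$\Delta^*_{\rm ACK}\sim\Delta^*_{\rm genie}\sim\frac{R\Lambda}{2M\log(\gamma\ln N)}.\tag{14}$$

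In contrast, $\Delta^*_{\rm open}$ and, for $M=1$, $\Delta^*_{\rm N/OMA}$ are at least $R\Lambda/(2\log(1+\beta\gamma))$.

**Corollary 3.** Assume (13), $M=1$ and equal weights. If $\gamma$ is bounded, then $\Delta^*_{\rm N/OMA}/\Delta^*_{\rm ACK}=\Theta(\log\log N)$. If $\gamma\to\infty$, then

$$\frac{\Delta^*_{\rm N/OMA}}{\Delta^*_{\rm ACK}}\sim1+\frac{\ln\ln N}{\ln\gamma}.\tag{15}$$

*Proof.* See Appendix G for both corollaries. ∎

In the setting of Corollary 3, the best adaptive NOMA/OMA policy is therefore asymptotically optimal exactly when the SNR grows faster than every power of $\ln N$. At $\gamma=\ln N$, it loses a factor of two.

### C. Scope of the Results

The results are asymptotic. The slot length tends to infinity before $N$ does, and the constant $K$ in our achievability proof is at least doubly exponential in $1/\varepsilon$. We claim no gain at the small network sizes simulated in [1].

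Our ACK uses the same one-bit link as in [1]. However, it confirms a packet containing a piece of the client's update rather than a whole update, and clients must store overheard pieces. The outer bound does not cover feedback whose rate per channel use stays positive.

## VI. Conclusions

We characterized the achievable ages of the i.i.d. Rayleigh downlink with long slots and mean SNRs bounded below, up to a factor $1+\varepsilon$ and an additive term independent of $N$. To this accuracy, one stale ACK bit per client per slot is as useful as knowledge of all future fading. With equal weights and SNRs in a fixed range, the minimum AoI is asymptotic to $RN/(2M\log\ln N)$, so adaptive NOMA/OMA is not order-optimal. The second-order term and the gain at moderate $N$ and finite slot length remain open.

## Appendix A: Proof of Lemma 1

We use Borell's reverse hypercontractive inequality [23]. Let $Z',Z''$ be independent standard Gaussian vectors of the same dimension. For bounded measurable $f\ge0$, put $T_\varrho f(z)=\mathbb Ef(\varrho z+\sqrt{1-\varrho^2}Z'')$. If $0<b<a<1$ and $0\le\varrho\le\sqrt{(1-a)/(1-b)}$, then $\|T_\varrho f\|_b\ge\|f\|_a$ under the Gaussian measure. Taking $f=\mathbf 1_E$, $a=\varrho^2=1/2$ and $b\downarrow0$ gives

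$$\mathbb E_{Z'}\log\mathbb P_{Z''}\Big(\frac{Z'+Z''}{\sqrt2}\in E\Big)\ge2\log\mathbb P(Z'\in E).\tag{16}$$

Fix a scheme, and a horizon $T$ large enough that the average power up to $T$ is at most $3/2$. We use the following notation.

- $\Xi$ comprises all fading and all randomization of the scheme. $W$ comprises all updates, and $\Theta=(\Xi,W)$.
- $F$ is all feedback up to slot $T$. The input $X=(X(1),\dots,X(T))$ is a function of $(\Theta,F)$.
- $b_i\in\{0,1\}^T$ marks the slots in which client $i$ has a delivery. $U_i\subseteq\{1,\dots,T\}$ is the set of its delivered time stamps.
- $V_i=\{(u,W_i(u)):u\in U_i\}$, and $V_S=(V_i)_{i\in S}$.

Collecting the outputs in the marked slots shows that $V_i=\psi_i(Y_i,\Xi,b_i)$ for a fixed function $\psi_i$.

**Step 1: Age and deliveries.** The deliveries split the horizon into at most $|U_i|+1$ runs. In each run the age starts at $1$ or more and grows by one per slot. By the Cauchy–Schwarz inequality, $\sum_{t\le T}\Delta_i(t)\ge T^2/(2(|U_i|+1))$. Jensen's inequality then gives

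$$\liminf_{T\to\infty}\frac{\mathbb E|U_i|}{T}\ge\frac1{2\bar\Delta_i}.\tag{17}$$

**Step 2: Deliveries and entropy.** A value of $V_S$ that lists $d$ updates fixes at least $dnR$ uniform bits that are independent of $\Xi$. Its conditional probability is thus at most $2^{-dnR}$. Hence

$$H(V_S\mid\Xi)\ge nR\sum_{i\in S}\mathbb E|U_i|.\tag{18}$$

**Step 3: A virtual receiver.** Let $Y^*(t)=\sqrt{2G_S(t)}X(t)+Z^*(t)$, where $Z^*(t)\in\mathbb C^{M\times n}$ is new standard Gaussian noise, independent of the whole system. Put $P_t=\mathbb E[\|X(t)\|^2\mid\Xi]/n$. Data processing and the Gaussian maximum-entropy bound give

$$\begin{aligned}I(V_S;Y^*\mid\Xi)&\le nM\sum_{t\le T}\mathbb E\log\big(1+2G_S(t)P_t\big)\\&\le nMT\big(\mathbb E\log(1+G_S)+2\big).\end{aligned}\tag{19}$$

The second line uses $1+2GP\le(1+G)(1+2P)$ and Jensen's inequality.

**Step 4: The virtual receiver nearly determines $V_i$.** This step needs an argument because the feedback can make $X$ depend on the actual noise $Z_i$.

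For $i\in S$, multiply $Y^*(t)$ on the left by $\sqrt{\gamma_i}g_i(t)/\sqrt{2G_S(t)}$. The resulting noise has variance at most $1/2$. Adding independent noise yields

$$Y_i'=\sqrt{\gamma_i}g_iX+Z'/\sqrt2,$$

where $Z'$ is standard Gaussian and independent of the actual system. Define the conditional distribution

$$\pi(v\mid y,\xi)=2^{-T}\sum_{b\in\{0,1\}^T}\mathbb P_{Z''}\big(\psi_i(y+Z''/\sqrt2,\xi,b)=v\big).$$

Let $J=(F,b_i,U_i)$, which takes at most $2^{(NB+2)T}$ values. A value $(\vartheta,j)$ of $(\Theta,J)$ fixes the values $\xi,x,b,v$ of $\Xi,X,b_i,V_i$. For these values, put

$$E=\{z:\psi_i(\sqrt{\gamma_i}g_ix+z,\xi,b)=v\}.$$

Given $\Theta=\vartheta$, the event $J=j$ implies $Z_i\in E$. Since $Z_i$ is independent of $\Theta$, the Gaussian measure of $E$ is at least $\mathbb P(J=j\mid\Theta=\vartheta)$. Keeping only the term $b$ in $\pi$ and applying (16), we obtain

$$\mathbb E\big[-\log\pi(V_i\mid Y_i',\Xi)\,\big|\,\vartheta,j\big]\le T-2\log\mathbb P(J=j\mid\Theta=\vartheta).$$

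Entropy is at most cross-entropy, so averaging gives

$$H(V_i\mid Y^*,\Xi)\le H(V_i\mid Y_i',\Xi)\le T+2H(J\mid\Theta)\le(2NB+5)T.\tag{20}$$

Combining (18)–(20) yields

$$R\sum_{i\in S}\frac{\mathbb E|U_i|}T\le M\,\mathbb E\log(1+G_S)+2M+\frac{N(2NB+5)}n.$$

Let $T\to\infty$, apply (17), and then let $n\to\infty$. ∎

## Appendix B: Proof of Theorems 1 and 3(a)

Let $K\ge e$ and $A_i'=(1+\varepsilon)A_i+K$. Fix $x$ such that $S=\{i:\gamma_i\ln A_i'\le x\}$ is nonempty. Then $x\ge\gamma_0\ln K$. Put $\sigma=\sum_{i\in S}1/A_i$.

A union bound over the antennas gives $\mathbb P(\|g_i\|^2>y)\le Me^{-y/M}$. Thus, for $u\ge1$,

$$\mathbb P(G_S>Mxu)\le M\sum_{i\in S}e^{-ux/\gamma_i}\le M\sum_{i\in S}(A_i')^{-u}\le M\sigma e^{-(u-1)}.$$

Integration gives $\mathbb EG_S\le Mx(2+\ln^+(M\sigma))$. By Lemma 1 and Jensen's inequality,

$$\frac{R\sigma}2\le M\log(1+x)+M\log\big(M(2+\ln^+(M\sigma))\big)+2M.\tag{21}$$

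Suppose that $R\sigma/2>(1+\varepsilon)M\log(1+x)$. Then (21) implies

$$\frac{\varepsilon}{1+\varepsilon}\cdot\frac{R\sigma}2<M\log\big(M(2+\ln^+(M\sigma))\big)+2M.$$

This bounds $\sigma$ by a constant depending only on $(M,\varepsilon,R)$. The supposition also gives $\sigma>(2M/R)\log(1+\gamma_0\ln K)$, which is a contradiction for large $K$. Therefore

$$\sum_{i\in S}\frac R{2A_i'}\le\frac{R\sigma}{2(1+\varepsilon)}\le M\log(1+x).\qquad∎$$

## Appendix C: Proof of Lemma 2

Increase all rates slightly while keeping (6), and order the $L$ layers so that $\theta_1\le\dots\le\theta_L$. Define

$$Q_{L+1}=0,\qquad Q_j=2^{r_j}Q_{j+1}+\frac{2^{r_j}-1}{\theta_j},$$

and give layer $j$ the power $Q_j-Q_{j+1}$. With $C_j=r_1+\dots+r_j$, the total power is

$$Q_1=\sum_{j=1}^L\frac{2^{C_j}-2^{C_{j-1}}}{\theta_j}=\int_0^\infty\frac{2^{C(y)}-1}{y^2}\,dy.\tag{22}$$

A receiver with SNR at least $\theta_j$ adds noise to make its SNR exactly $\theta_j$, and decodes layers $1,\dots,j$ by SIC. Layer $l\le j$ sees a Gaussian channel of capacity

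$$\log\frac{1+\theta_jQ_l}{1+\theta_jQ_{l+1}}\ge\log\frac{1+\theta_lQ_l}{1+\theta_lQ_{l+1}}=r_l.$$

The original rates are strictly smaller, so the Gaussian coding theorem gives the claim. ∎

## Appendix D: Proof of Lemma 3

Identify the clients with the points of $I\times\mathbb F_q$, where $I\subseteq\mathbb F_q$ has $s$ elements. Each of the $q^2$ affine maps $\mathbb F_q\to\mathbb F_q$ defines a *line*, namely its graph over $I$. Every line has $s$ points, and every point lies on $q$ lines. Two of the lines through a point have no other point in common.

Call a line through client $i$ *eligible* for piece $t$ of that client if its other $s-1$ clients all acknowledged packet $t$. The $q$ lines through $i$ are eligible independently, each with probability $p^{s-1}$. So a given piece has no eligible line with probability at most $e^{-qp^{s-1}}$. A union bound over the $sqm$ pieces gives the first term of (7).

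Assign each piece to a uniformly random eligible line, if there is one. By symmetry, piece $t$ of client $i$ goes to a given line through $i$ with probability at most $1/q$, independently over $t$. By the Chernoff bound, that line receives more than $2m/q$ pieces of client $i$ with probability at most $e^{-m/(3q)}$. A union bound over the $sq^2$ incident pairs gives the second term of (7).

Suppose that neither failure occurs. For each line and each of its clients, concatenate the assigned pieces and pad with zeros to $\lfloor2m/q\rfloor$ pieces. The repair message contains the XOR of these $s$ strings for each line, so it has at most $2qm$ pieces. The header lists the assignment.

Consider client $i$ and a line through it. Any piece of another client assigned to this line lies in a packet that $i$ acknowledged. Client $i$ can therefore cancel the other $s-1$ strings and read its own. Its $q$ lines together contain all its pieces. ∎

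## Appendix E: Proof of Theorems 2 and 3(b)

We treat all $M\ge1$ together. Choose $k\ge2$ so that

$$(1+\eta)^3(1+8\eta)(1-\eta)^{-3}\le1+\varepsilon.\tag{23}$$

By dominated convergence, there is $\zeta\in(0,1/2)$, depending only on $\gamma_0$, with

$$\int_{\gamma_0}^\infty\frac{(2+y)^\zeta-1}{y^2}\,dy<1.\tag{24}$$

Put $\delta=\zeta/(128kM)$. Below, "large $A_0$" means larger than a bound that depends only on $(M,k,R,\gamma_0)$.

Replace $A_i$ by $\max\{A_i,A_0,(1+\gamma_i)^{(M-1)/\delta}\}$. The new vector is still in $\mathcal R_M$, and every class now satisfies

$$(M-1)\ln(1+\gamma_c)\le\delta\ln A_c.\tag{25}$$

We show that $1+\varepsilon$ times the new vector is achievable. This proves both statements, with $K=(1+\varepsilon)A_0$ and $\kappa=1/\delta$.

Since $\ln(1/p_c)\ge1$, definition (9) gives, for large $A_0$,

$$p_c^{s_c-1}\ge A_c^{-1/4},\qquad\frac1{s_c}\le\frac{4\ln(1/p_c)}{\ln A_c},\qquad s_c\le1+\ln A_c\le q_c.\tag{26}$$

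**Step 1: Layer rates.** On each antenna, a fresh layer of class $c$ carries a fraction $1/(kD_c)$ of each of $N_c'/(kM)$ updates. The repair messages of a group contain at most $2N_c'nR/(ks_c)+O(1)$ bits. Each repair packet carries at most a fraction $4/D_c$ of that. Up to $O(1)$ bits per slot, the following fresh and repair rates therefore suffice:

$$r_c=\frac{N_c'R}{Mk^2D_c},\qquad r_c'=\frac{8kM\,r_c}{s_c}.\tag{27}$$

From $N_c'\le N_c+kMs_cq_c$, (9) and (26), we get

$$r_c\le(1-\eta)^3\Big[\frac{N_cR}{2MA_c}+kR\,\frac{1+\ln A_c}{\sqrt{A_c}}\Big].$$

Put $\Gamma_c=\gamma_c\ln A_c$, and sum this bound over the classes with $\Gamma_c\le x$. There are none unless $x\ge\gamma_0\ln A_0$. Their clients have $\gamma_i\ln A_i\le2x$, so by (4) the first terms in the bracket sum to at most $\log(1+2x)$. For each value of $A_c$, at most $1+\log(x/\gamma_0)$ values of $\gamma_c$ occur. The second terms thus sum to at most

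$$kR\big(1+\log(x/\gamma_0)\big)\sum_{A\in\{A_0(1+\eta)^j\}_{j\ge0}}\frac{1+\ln A}{\sqrt A}.$$

The series tends to zero as $A_0\to\infty$. For large $A_0$, the two contributions total at most $(\log x)/(1-\eta)$ whenever $x\ge\gamma_0\ln A_0$. Hence

$$\sum_{c:\ \Gamma_c\le x}r_c\le(1-\eta)^2\log^+x\qquad\text{for all }x>0.\tag{28}$$

**Step 2: Power in fresh slots.** All thresholds $\theta_c$ are at least $y_0=\gamma_0(\ln A_0)^{1-\eta}$, and $y_0\ge1$ for large $A_0$. If $\theta_c\le y$, then

$$\Gamma_c^{1-\eta}=\theta_c\gamma_c^{-\eta}\le y/\gamma_0.$$

By (28), the cumulative rate satisfies $C(y)\le(1-\eta)\log(y/\gamma_0)$ for $y\ge y_0$. The integral in (6) is therefore at most

$$\frac1{\gamma_0}\int_{y_0}^\infty y^{-1-\eta}\,dy=\frac{y_0^{-\eta}}{\eta\gamma_0},$$

which is below $1$ for large $A_0$.

**Step 3: Power in repair slots.** Since $\lambda_c\ge1$, we have $\ln(1+\theta_c)\le\ln(1+\gamma_c)+\lambda_c$. If $\gamma_c\le\ln A_c$, then $\ln(1+\gamma_c)\le\lambda_c$ for large $A_0$. Otherwise we use (25). With (11) and (26), this gives

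$$\frac1{s_c}\le12M(\ln A_c)^{-\eta}+4\delta\,\mathbf 1\{\gamma_c>\ln A_c\}.\tag{29}$$

Consider the classes with repair threshold $\gamma_c\le y$, and apply (28) twice.

- Those with $\gamma_c>\ln A_c$ have $\Gamma_c\le y^2$. Their rates $r_c$ sum to at most $2\log(2+y)$.
- Those with $2^j\le\ln A_c<2^{j+1}$ have $\Gamma_c\le2^{j+1}y$. Their rates $r_c$ sum to at most $(j+2)\log(2+y)$.

By (27) and (29),

$$\sum_{c:\ \gamma_c\le y}r_c'\le8kM\Big[8\delta+12M\sum_{j\ge\lfloor\log\ln A_0\rfloor}(j+2)2^{-\eta j}\Big]\log(2+y).$$

We have $64kM\delta=\zeta/2$, and the series tends to zero as $A_0\to\infty$. For large $A_0$, the right side is thus at most $\zeta\log(2+y)$. No repair threshold is below $\gamma_0$, so (24) implies (6).

Lemma 2 now applies in both kinds of slot. If a random signal has $\|X(t)\|^2>n$, the BS stays silent and we count a decoding error. This has vanishing probability as $n\to\infty$.

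**Step 4: Loss probability.** An update can be lost only in one of three ways.

1. The construction of Lemma 3 fails for its batch. By (7) and (26), with $m=kD_c$, this has probability at most
$$s_cq_ckD_c\exp(-A_c^{1/4})+s_cq_c^2\exp\big(-\sqrt{A_c}/(3k)\big).$$
2. The client meets its threshold in fewer than $D_c/4$ repair slots. Each slot qualifies with probability at least $1/e$, so Hoeffding's inequality gives the bound $e^{-D_c/40}$.
3. The client makes a decoding error in a slot where its threshold is met. This has probability tending to zero as $n\to\infty$.

For large $A_0$, the first two bounds total at most $\eta/2$ in every class. For large $n$, the union of the three events then has probability at most $\eta$.

Codebooks are drawn anew in each slot. By their symmetry, the joint law of the fading and the decoding errors in a slot depends on neither the payloads nor the past. Successive updates of a client use disjoint frames, because $k\ge2$. The unions above are therefore independent across these updates.

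**Step 5: Age.** A frame has $\Phi=(k+1)D_c$ slots. A client's updates are taken every $\Pi=k\Phi$ slots and are due $2\Phi$ slots later. Without losses, its average age is at most $2\Phi+\Pi/2$. If the last $z$ due updates were lost, the age increases by at most $z\Pi$. Step 4 gives $\mathbb Ez\le\eta/(1-\eta)\le2\eta$. Hence

$$\bar\Delta_i\le2\Phi+\frac\Pi2+2\eta\Pi=(1+8\eta)\frac\Pi2.$$

Finally, $\Pi=(1+\eta)k^2D_c$ and $A_c\le(1+\eta)A_i$. For $A_0\ge k^3$, we also have $k^2D_c\le2(1+\eta)(1-\eta)^{-3}A_c$. By (23), $\bar\Delta_i\le(1+\varepsilon)A_i$. ∎

## Appendix F: Proof of Theorem 4

Let $S=\{i:\gamma_i\le x\}$.

*Adaptive NOMA/OMA.* Let $Q_l\le1$ be the total power in decoding positions $l$ and later. A client in position $j$ with instantaneous SNR $y$ succeeds only if

$$jR\le\sum_{l\le j}\log\frac{1+yQ_l}{1+yQ_{l+1}}\le\log(1+y).$$

Positions are distinct and are chosen independently of the current fading. With $g\sim\mathcal{CN}(0,1)$, the expected number of deliveries to $S$ in a slot is therefore at most

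$$\sum_{j\ge1}\mathbb P\big(\log(1+x|g|^2)\ge jR\big)\le\frac{\mathbb E\log(1+x|g|^2)}R\le\frac{\log(1+x)}R.$$

Now apply (17).

*Open-loop schemes.* We use the notation of Appendix A. The input does not depend on the fading or the noise, so $\mathbb E|U_i|$ depends only on the marginal channel of client $i$. We may therefore give all clients in $S$ the same fading process $g$ and set

$$Y^*=\sqrt x\,gX+Z^*,\qquad Y_i=\sqrt{\gamma_i/x}\;Y^*+\sqrt{1-\gamma_i/x}\;\tilde Z_i,$$

with independent standard Gaussian noises. Include the $\tilde Z_i$ in $\Xi$. Then $V_S$ is a function of $(W,(U_i)_{i\in S})$, and also a function of $(Y^*,\Xi,(b_i)_{i\in S})$. It follows that

$$H(V_S\mid\Xi)\le I(V_S;W\mid\Xi)+NT\le I(Y^*;W\mid\Xi)+2NT.$$

Since $g$ is independent of $X$, we have $\mathbb E\|g(t)X(t)\|^2\le n$. Hence $I(Y^*;W\mid\Xi)\le nT\log(1+x)$. Combine this with (17) and (18), and let $T\to\infty$ and then $n\to\infty$. ∎

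## Appendix G: Proof of Corollaries 2 and 3

*Corollary 2.* The Cauchy–Schwarz inequality gives

$$\Big(\sum_iw_iA_i\Big)\Big(\sum_i\frac1{A_i}\Big)\ge\Lambda.\tag{30}$$

Theorem 4 with $x=\beta\gamma$ now yields the bounds on $\Delta^*_{\rm open}$ and $\Delta^*_{\rm N/OMA}$.

Let $S$ contain all clients. Then $\mathbb P(G_S>\beta\gamma Mu)\le MNe^{-u}$, so $\mathbb EG_S\le\beta\gamma M(1+\ln(MN))$. By Lemma 1, every vector achievable by genie-aided schemes satisfies

$$\sum_i\frac R{2A_i}\le M\log(\gamma\ln N)+O(1).$$

With (30), this proves the lower bound in (14).

For the upper bound, put

$$\ell=\log\Big(1+\frac\alpha3\gamma\ln N\Big),\qquad A_i=\frac{R\sqrt\Lambda}{2M\ell\sqrt{w_i}}.$$

Since $\ell=O(\log N)$ and $w_i\le1$, we have $A_i\ge N^{\alpha/3}$ for large $N$. Thus $\gamma_i\ln A_i\ge(\alpha/3)\gamma\ln N$ for every $i$. Also $\sum_iR/(2A_i)=M\ell$, so $\mathbf A\in\mathcal R_M$. For each fixed $\varepsilon$, Theorem 3(b) gives

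$$\Delta^*_{\rm ACK}\le(1+\varepsilon)\frac{R\Lambda}{2M\ell}+N^{o(1)}.$$

The last term is negligible because $\Lambda\ge N^\alpha$. Moreover, $\ell\sim\log(\gamma\ln N)$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves (14).

*Corollary 3.* By Corollary 2, it remains to bound $\Delta^*_{\rm N/OMA}$ from above. As in Step 5 of Appendix E, a client served every $\Pi$ slots with outage probability at most $\varphi$ has average age at most $1+\Pi/2+\Pi\varphi/(1-\varphi)$.

For bounded $\gamma$, use round-robin OMA. Then $\Pi=N$ and $1-\varphi=\exp(-(2^R-1)/\gamma_0)$. Hence $\Delta^*_{\rm N/OMA}=\Theta(N)$, and the first claim follows from (14).

For $\gamma\to\infty$, serve groups of at most $L=\lfloor R^{-1}\log(\gamma/\ln\gamma)\rfloor$ clients in turn. Give all layers the threshold $2^{LR}-1\le\gamma/\ln\gamma$. By (22), the total power is at most $1$. The outage probability is at most $1/\ln\gamma$, and $\Pi=\lceil N/L\rceil\sim RN/\log\gamma$. With the lower bound of Corollary 2, this gives $\Delta^*_{\rm N/OMA}\sim RN/(2\log\gamma)$. Dividing by (14) proves (15). ∎
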